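# Uniform central limit theorems for fully convolutional networks of arbitrary width with time series input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks for time series are fitted to data, so a limit theorem for their output should hold for all networks at once. Betken, Micali and Schmidt-Hieber proved asymptotic normality for weighted sums of finitely many Lipschitz functions of a short-range dependent linear process. We extend their theorem to infinite classes whose rescaled entropy on every ball is $O(\varepsilon^{-p})$ with $p<2$. Their theorem is the case $p=0$. If the coefficients of the process have a decreasing summable majorant, every $p<2$ is allowed, as for independent data. No density or mixing is needed. We deduce a central limit theorem that is uniform over all norm-bounded fully convolutional networks of given depth and arbitrary width. For the usual activations, finite variance suffices. If all Lipschitz activations are admitted, the theorem holds if and only if the innovations lie in the Lorentz space $L^{2,1}$.

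## 1 Introduction

A fully convolutional network (FCN) with global average pooling (GAP) averages a nonlinear function of a sliding window over the input series. Its output on a long random input should therefore be nearly Gaussian. Betken, Micali and Schmidt-Hieber (2026), henceforth BMS, prove this for a fixed network. Their main theorem concerns the sums

$$S_{m,n}(f):=\sum_{t=1}^n a^{(n)}_{t,m}\big(f(X_t)-\mathbb Ef(X_t)\big),\qquad m=1,\dots,M,$$

for finitely many Lipschitz functions $f$ and a linear process $(X_t)$ with summable coefficients and finite variance.

Such a theorem does not cover filters or pooling weights learned from the same series, and BMS describe a statement without conditioning on the training data as much harder. The natural tool is a central limit theorem that is uniform in $f$. General results of this kind ask for faster decay of dependence as the class grows. For coefficients of order $j^{-\alpha}$ and entropy of order $\varepsilon^{-p}$, Phandoidaen and Richter (2022) require $\alpha>2/(2-p)$, which diverges as $p\uparrow2$.

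We show that this trade-off disappears if the entropy bound holds on every ball after rescaling. Then every $p<2$ is compatible with every $\alpha>1$, and even with coefficients of order $1/(j\log^2j)$. The reason is that the distant past moves $X_t$ only slightly, so it sees the class only on a small ball. Rare large innovations are an exception, and we split them off as sums of independent terms.

Norm-bounded networks satisfy the local entropy bound whatever their widths and biases. This gives a uniform limit theorem for FCNs, and asymptotic normality for consistently trained networks with learned pooling weights. A counterexample shows that a global entropy bound would not suffice.

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|Y\|_2:=(\mathbb E\|Y\|^2)^{1/2}$. The space $L^{2,1}$ consists of the random vectors with

$$\Lambda(Y):=\int_0^\infty\sqrt{\mathbb P(\|Y\|>u)}\,du<\infty .$$

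It lies between $L^{2+\delta}$ and $L^2$. The space $\ell^\infty(T)$ of bounded functions on $T$ carries the supremum norm.

For a class $\mathcal F$ of functions on $\mathbb R^k$, let $N(\varepsilon,\mathcal F)$ be the least number of sets of diameter at most $\varepsilon$ that cover $\mathcal F$, in the supremum norm over the closed unit ball. For $x\in\mathbb R^k$ and $u>0$, set

$$f_{x,u}(y):=\frac{f(x+uy)-f(x)}u,\qquad \mathcal F_{x,u}:=\{f_{x,u}:f\in\mathcal F\}.$$

## 2 Uniform asymptotic normality for weighted sums of linear processes

Fix $p\in[0,2)$. The first assumption concerns the input.

**Assumption 1.** The $\mathbb R^k$-valued process $X_t=\sum_{j\ge0}A_jZ_{t-j}$ has i.i.d. centered innovations with $\mathbb E\|Z_0\|^2<\infty$, and possibly rectangular coefficient matrices with $\sum_j\|A_j\|^2<\infty$. The lags can be divided into blocks $J_r=\{j_r,\dots,j_{r+1}-1\}$, $0=j_0<j_1<\cdots$, such that

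$$\sum_{r\ge0}|J_r|^{1/2}\,\tau_r^{1-p/2}\rho_r^{p/2}<\infty,\qquad\text{where}\quad \tau_r^2:=\sum_{j\in J_r}\|A_j\|^2,\quad \rho_r^2:=\sum_{j\ge j_r}\|A_j\|^2. \tag{1}$$

By the Cauchy–Schwarz inequality, (1) implies $\sum_j\|A_j\|<\infty$. Blocks of length one show that (1) holds if $\sum_j\|A_j\|^{1-p/2}<\infty$. For $p=0$, condition (1) is therefore exactly the summability assumed by BMS.

Moreover, (1) holds for *every* $p<2$ as soon as

$$\sum_{j\ge0}\alpha_j<\infty,\qquad \alpha_j:=\sup_{i\ge j}\|A_i\|. \tag{2}$$

Indeed, for $j_r=2^r-1$ we have $\tau_r\le\rho_r\le\sum_{s\ge r}2^{s/2}\alpha_{j_s}$. The series in (1) is then bounded by a constant times $\sum_s2^s\alpha_{j_s}\le2\sum_j\alpha_j$. For decreasing $\|A_j\|$, condition (2) is again just summability.

The second assumption concerns the functions.

**Assumption 2.** The class $\mathcal F$ consists of 1-Lipschitz functions $\mathbb R^k\to\mathbb R$, and for a constant $C_{\mathcal F}$,

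$$\log N(\varepsilon,\mathcal F_{x,u})\le C_{\mathcal F}\,\varepsilon^{-p}\qquad\text{for all }x\in\mathbb R^k,\ u>0,\ 0<\varepsilon\le1 .$$

For $p=0$ this says that $\mathcal F$ is finite up to additive constants. Classical entropy bounds (van der Vaart and Wellner, 1996, Section 2.7) give further examples:

- all 1-Lipschitz functions on $\mathbb R$, with $p=1$;
- all convex 1-Lipschitz functions on $\mathbb R^k$ for $k\le3$, with $p=k/2$;
- suitably normalized Hölder balls of smoothness $\beta\ge1$, $\beta>k/2$, supported in a fixed bounded set, with $p=k/\beta$.

Large innovations are controlled either by the tail condition $\Lambda(Z_0)<\infty$ or by a Rademacher bound. The latter requires that for all $x$, all finite families $y_i\in\mathbb R^k$, $c_i\in\mathbb R$, and independent random signs $\epsilon_i$,

$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_i\epsilon_ic_i\big(f(x+y_i)-f(x)\big)\Big|\le C_{\mathcal F}\Big(\sum_ic_i^2\|y_i\|^2\Big)^{1/2}. \tag{R}$$

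**Theorem 1.** *Let Assumptions 1 and 2 hold for the same $p\in[0,2)$. Suppose that $\Lambda(Z_0)<\infty$ or that* (R) *holds. Write $\Gamma_h(f,g):=\operatorname{Cov}(f(X_0),g(X_h))$.*

*(i) There is a constant $C$ such that for all $n$ and $a\in\mathbb R^n$,*

$$\mathbb E\sup_{f\in\mathcal F}\max_{s\le n}\Big|\sum_{t=1}^sa_t\big(f(X_t)-\mathbb Ef(X_t)\big)\Big|^2\le C\sum_{t=1}^na_t^2 .$$

*(ii) Let the deterministic weights $a^{(n)}_{t,m}$ vanish for $t\notin\{1,\dots,n\}$ and satisfy, for all $m,\ell\le M$ and $h\in\mathbb Z$,*

$$\frac1n\sum_{t=1}^na^{(n)}_{t,m}a^{(n)}_{t+h,\ell}\to G_{m\ell}(h)\in\mathbb R, \tag{W1}$$

$$\max_{t,m}|a^{(n)}_{t,m}|=o(\sqrt n). \tag{W2}$$

*Then $n^{-1/2}S_{m,n}(f)$ converges in distribution in $\ell^\infty(\{1,\dots,M\}\times\mathcal F)$ to a tight centered Gaussian process. Its covariance between $(m,f)$ and $(\ell,g)$ is the absolutely convergent series $\sum_{h\in\mathbb Z}G_{m\ell}(h)\Gamma_h(f,g)$.*

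*(iii) The process $n^{-1/2}\sum_{1\le t\le nu}(f(X_t)-\mathbb Ef(X_t))$ converges in distribution in $\ell^\infty([0,1]\times\mathcal F)$ to a tight centered Gaussian process with covariance $\min(u,u')\sum_{h\in\mathbb Z}\Gamma_h(f,g)$.*

The proof is in Appendix A. Finite classes satisfy (R), so part (ii) with $p=0$ is Theorem 1 of BMS. The covariance matrix is the symmetric part of the one displayed there.

Under (2), the hypotheses are sharp in the following senses.

- Summability cannot be dropped. For scalar $A_j\ge0$, nondegenerate innovations and $f(x)=x$, part (i) forces $\sum_jA_j<\infty$.
- The exponent $p=2$ is not allowed. It is attained by the 1-Lipschitz functions on $\mathbb R^2$, for which (i) fails for independent uniform points in a square (Ajtai, Komlós and Tusnády, 1984).
- Without (R), the tail condition cannot be weakened; see Theorem 4(b).
- The local entropy bound cannot be replaced by a global one, by the next result.

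**Proposition 2.** *There are a linear process in $\mathbb R^5$ with bounded innovations satisfying* (2)*, and a uniformly bounded class $\mathcal F$ of 1-Lipschitz functions, with the following properties. For every $0<\varepsilon\le1$, the class is covered by at most $1/\varepsilon$ balls of radius $\varepsilon$ in the supremum norm on $\mathbb R^5$. Nevertheless, $n^{-1/2}\sup_{f}|\sum_{t=1}^n(f(X_t)-\mathbb Ef(X_t))|$ is not bounded in probability.*

This and all later statements in the main text are proved in Appendix C.

## 3 Fully convolutional networks (FCNs) of arbitrary width

We consider two families of activations. Let $\mathcal S_{\rm Lip}$ be the set of 1-Lipschitz functions $\sigma:\mathbb R\to\mathbb R$ with $\sigma(0)=0$. Let $\mathcal S_{\rm BV}$ be the subset whose derivative has bounded variation, with $|\sigma'(-\infty)|+\mathrm{TV}(\sigma')\le1$. Up to a factor and an additive constant, $\mathcal S_{\rm BV}$ contains ReLU, leaky ReLU, softplus, the sigmoid, tanh and GELU.

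**Definition 1.** Fix a depth $L\ge1$, filter widths $k_1,\dots,k_L$, a bound $B\ge1$ and $\mathcal S\in\{\mathcal S_{\rm Lip},\mathcal S_{\rm BV}\}$. For an input $x_1,\dots,x_n\in\mathbb R^d$, put $H^{(0)}_t:=x_t$ for $t\le n$ and $H_t^{(0)}:=0$ for $t>n$. An admissible FCN computes

$$H^{(\ell)}_t:=I^{(\ell)}H^{(\ell-1)}_t+\sigma\Big(b^{(\ell)}+\sum_{j=0}^{k_\ell-1}W^{(\ell)}_jH^{(\ell-1)}_{t+j}\Big),\qquad \ell=1,\dots,L .$$

Each row of $I^{(\ell)}$ and of $(W_0^{(\ell)},\dots,W^{(\ell)}_{k_\ell-1})$ has $\ell^1$-norm at most $B$. Each neuron may have its own activation $\sigma$, with $(\sigma-\sigma(0))/B\in\mathcal S$. Layer widths and biases are unrestricted. We write $\Theta$ for the set of pairs consisting of an admissible FCN and one of its output channels.

Let $K_L:=1+\sum_\ell(k_\ell-1)$. As in BMS, the channel $\theta\in\Theta$ at time $t$ is a fixed function $g_\theta$ of the padded window $(H^{(0)}_t,\dots,H^{(0)}_{t+K_L-1})$. We denote its value by $H_t(\theta)$, and set

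$$\mathrm{GAP}_n(\theta):=\frac1n\sum_{t=1}^nH_t(\theta).$$

**Lemma 3.** *The class $\{(B+B^2)^{-L}g_\theta:\theta\in\Theta\}$ satisfies Assumption 2 for some $p<2$ depending only on $L$ and $dK_L$. If $\mathcal S=\mathcal S_{\rm BV}$, it also satisfies* (R).

The exponent produced by the proof approaches 2 as the depth grows, so we need the whole range $p<2$ in Theorem 1. Below we assume $\bigcap_j\ker A_j=\{0\}$. This can always be arranged by projecting the innovations, which does not change the process.

**Theorem 4.** *Let the input be a linear process in $\mathbb R^d$ with i.i.d. centered innovations of finite variance and coefficients satisfying* (2)*. Write $\bar X_t:=(X_t,\dots,X_{t+K_L-1})$.*

*(a) For $\mathcal S=\mathcal S_{\rm BV}$, the process $\sqrt n\,(\mathrm{GAP}_n-\mathbb E\,\mathrm{GAP}_n)$ converges in distribution in $\ell^\infty(\Theta)$ to a tight centered Gaussian process with covariance*

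$$\Sigma(\theta,\theta'):=\sum_{h\in\mathbb Z}\operatorname{Cov}\big(g_\theta(\bar X_0),g_{\theta'}(\bar X_h)\big).$$

*(b) For $\mathcal S=\mathcal S_{\rm Lip}$, the same conclusion holds if and only if $\Lambda(Z_0)<\infty$.*

## 4 The GAP layer with learned weights

BMS propose to learn slowly varying pooling weights. Theorem 1(iii) allows these weights to depend on the input. Let $\mathcal W$ be the set of functions $w(u)=\nu([u,1])$, where $\nu$ is a signed measure on $[0,1]$ of total variation at most $B$. Define

$$\mathrm{WGAP}_n(w,\theta):=\frac1n\sum_{t=1}^nw(t/n)H_t(\theta),\qquad e_n(w,\theta):=\mathbb E\,\mathrm{WGAP}_n(w,\theta).$$

Every sequence with $|w_n|+\sum_{t<n}|w_{t+1}-w_t|\le B$ has the form $w_t=w(t/n)$. This includes all sequences with $|w_n|\le B/2$ whose first-order difference penalty $\sum_{t<n}(w_{t+1}-w_t)^2$ is at most $B^2/(4n)$.

**Corollary 5.** *In the setting of Theorem 4, let $\mathcal S=\mathcal S_{\rm BV}$ or $\Lambda(Z_0)<\infty$. Let $(\hat w_n,\hat\theta_n)\in\mathcal W\times\Theta$ be chosen by any measurable rule, which may use $X_1,\dots,X_n$. Then*

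$$T_n:=\sqrt n\,\big(\mathrm{WGAP}_n(\hat w_n,\hat\theta_n)-e_n(\hat w_n,\hat\theta_n)\big)$$

*satisfies $\mathbb ET_n^2\le C$, with $C$ independent of $n$, of the rule and of the layer widths.*

*Let $P$ be the law of $\bar X_0$. If $\int_0^1(\hat w_n-w_*)^2\,du$ and $\int(g_{\hat\theta_n}-g_{\theta_*})^2\,dP$ tend to zero in probability for a fixed $(w_*,\theta_*)\in\mathcal W\times\Theta$, then*

$$T_n\xrightarrow{\mathcal D}\mathcal N\Big(0,\ \Sigma(\theta_*,\theta_*)\int_0^1w_*^2\,du\Big).$$

The centering $e_n(\hat w_n,\hat\theta_n)$ is the mean output of the trained network on an independent series. No rate of convergence is required of the training procedure, and the widths may grow with $n$.

## 5 Related literature

Weighted central limit theorems under conditions like (W1) and (W2) go back to Hannan (1973), and our treatment of finite classes follows his projection method. Integrating out the recent innovations of a linear process is the method of Ho and Hsing (1997). Martingale decompositions over dyadic blocks are familiar from Peligrad and Utev (2005). We combine these ideas with a scale-invariant entropy bound and the removal of large innovations.

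Doukhan, Massart and Rio (1995) prove uniform central limit theorems under absolute regularity, but linear processes with discrete innovations need not be mixing (Andrews, 1984). Dehling, Durieu and Tusche (2014) avoid mixing through approximating classes. The closest general result is Corollary 2.4 of Phandoidaen and Richter (2022). It covers nonlinear processes and uses global bracketing entropy, so its hypotheses and ours are not nested. With bounded innovations and $\|A_j\|\asymp j^{-\alpha}$, the standard entropy bounds turn its condition into $\alpha>2$ for Lipschitz functions on the line, and $\alpha>4$ for convex Lipschitz functions on $\mathbb R^3$. Theorem 1 needs $\alpha>1$ in both cases.

Dedecker, Merlevède and Pène (2013) and Cuny (2017) give projective criteria in 2-smooth Banach spaces, and Cuny also in spaces of cotype 2. Heinrichs and Rodríguez (2026) study locally stationary Banach-valued series. The Lipschitz functions on the line correspond to the space $L^1$. For this class and constant weights, Cuny's criterion offers another route, and Dede (2009) treats linear processes whose innovations have a bounded density. For independent data, the role of $L^{2,1}$ is classical (Giné and Zinn, 1986).

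Width-free complexity bounds for networks appear in Bartlett and Mendelson (2002), Golowich, Rakhlin and Shamir (2018), Barron and Klusowski (2019) and Nakhleh and Nowak (2026). Our proof of (R) adapts the layerwise Gaussian comparison of Bartlett and Mendelson. Lemma 8 combines Maurey's sampling argument, the chain decomposition of convex hulls (Carl, Kyrezi and Pajor, 1999) and the idea of removing a low-dimensional part before sampling (Makovoz, 1996).

We do not know whether, for $p>0$, condition (1) can be replaced by summability alone when the coefficients are arranged irregularly.

# Appendix

### Additional notation

Let $\mathcal G_t:=\sigma(Z_s:s\le t)$, $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal G_t]$ and $P_t:=\mathbb E_t-\mathbb E_{t-1}$. Put $\gamma:=1-p/2$. Constants $C$ may change from line to line. Symmetrization, Kahane's inequality, Gaussian comparison and Fernique's integrability theorem can be found in Ledoux and Talagrand (1991).

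We normalize so that $\mathbb E\|Z_0\|^2\le1$ and $f(0)=0$ for $f\in\mathcal F$. The map $x\mapsto(f(x))_f$ is then Lipschitz into $\ell^\infty(\mathcal F)$, so the random elements below are Borel and take values in separable subspaces. For a process $\xi=(\xi_t(f))$, set

$$\mathcal M(\xi):=\sup_n\ \sup_{a\in\mathbb R^n,\ \|a\|\le1}\ \Big\|\sup_f\max_{s\le n}\Big|\sum_{t=1}^sa_t\xi_t(f)\Big|\Big\|_2 .$$

This seminorm is subadditive along series that converge in $L^2(\ell^\infty(\mathcal F))$, and it satisfies Minkowski's integral inequality. We write $\mathcal M(\mathcal F)$ for its value at $\xi_t(f)=f(X_t)-\mathbb Ef(X_t)$.

We use the following *approximation principle* in a separable Banach space. Suppose that $\sup_n\mathbb E\|Y_n-Y_n^{(i)}\|\to0$ as $i\to\infty$, and that each $Y_n^{(i)}$ converges in law as $n\to\infty$. Then the limit laws form a Cauchy sequence in the bounded Lipschitz metric. This metric is complete, so they converge, and $Y_n$ converges in law to their limit.

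## A Proof of Theorem 1

**Step 1: finite classes.** For a real square-integrable process $\xi_t=\Psi(Z_t,Z_{t-1},\dots)$, let $\Delta(\xi):=\sum_{j\ge0}\|P_0\xi_j\|_2$. Expand $\xi_t-\mathbb E\xi_t=\sum_jP_{t-j}\xi_t$. If $\Delta(\xi)$ and $\Delta(\eta)$ are finite, Doob's inequality and orthogonality give

$$\mathcal M(\xi-\mathbb E\xi)\le2\Delta(\xi),\qquad \sum_h|\operatorname{Cov}(\xi_0,\eta_h)|\le\Delta(\xi)\Delta(\eta),\qquad \sum_h\operatorname{Cov}(\xi_0,\xi_h)=\Big\|\sum_jP_0\xi_j\Big\|_2^2. \tag{3}$$

Take $\xi_t=f(X_t)$. Replacing $Z_0$ by an independent copy shows that $\|P_0\xi_j\|_2\le\sqrt2\|A_j\|$. This proves (i) for finite classes.

Let $\xi^{(i)}_t$ be $f(\sum_{j\le i}A_jZ_{t-j})$ clipped to $[-i,i]$. It satisfies the same projection bound and tends to $\xi_t$ in $L^2$. Hence

$$\Delta(\xi-\xi^{(i)})\le\sum_j\min\big\{3\|A_j\|,\ \|\xi_0-\xi_0^{(i)}\|_2\big\}\to0. \tag{4}$$

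Also $|G_{m\ell}(h)|^2\le G_{mm}(0)G_{\ell\ell}(0)$, so by (3) the asserted covariances are continuous under this approximation. It therefore suffices to prove (ii) and (iii) for bounded $i$-dependent sequences.

In that case, a linear combination of the sums in (ii) has the form $\sum_tY_{t,n}$ with centered $i$-dependent terms and

$$|Y_{t,n}|\le b_{t,n}:=Cn^{-1/2}\max_m|a^{(n)}_{t,m}|.$$

By (W1), the variance converges to the asserted value and $\sum_tb_{t,n}^2=O(1)$. By (W2), $\max_tb_{t,n}\to0$. A joint cumulant of order $\nu\ge3$ vanishes unless its time indices lie within $\nu i$ of each other. The $\nu$-th cumulant of the sum is thus $O(\sum_tb_{t,n}^\nu)=o(1)$, and the method of moments gives (ii).

The weights $\mathbf 1\{1\le t\le nu_m\}$ give the finite-dimensional limits in (iii). Tightness follows from Kolmogorov's criterion for the polygonal interpolation, because a sum of $s$ consecutive centered terms has fourth moment $O(s^2)$.

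This settles $p=0$. From now on, $0<p<2$.

**Step 2: decomposition.** We have

$$f(X_t)-\mathbb Ef(X_t)=\sum_{r\ge0}(\mathbb E_{t-j_r}-\mathbb E_{t-j_{r+1}})f(X_t).$$

The series converges in $L^2(\ell^\infty(\mathcal F))$, since its tail from $r$ onwards has norm at most $2\rho_r$. Blocks with $\tau_r=0$ and lags with $A_j=0$ contribute nothing below and are omitted.

Fix $r$. Let $\mu_r$ be the law of $\sum_{j<j_r}A_jZ_{-j}$, and put $y_{t,j}:=A_jZ_{t-j}$ and $R_t:=\sum_{j\ge j_{r+1}}y_{t,j}$. For $j\in J_r$, define the random signed measures

$$\lambda_{t,j}(h):=h(y_{t,j})\mathbf 1\{\|y_{t,j}\|>\rho_r\},\qquad \zeta_{t,r}(h):=h\Big(R_t+\sum_{j\in J_r}y_{t,j}\Big)-h(R_t)-\sum_{j\in J_r}\lambda_{t,j}(h).$$

By independence, $\mathbb E_{t-j_r}f(X_t)=\int f(x+R_t+\sum_{j\in J_r}y_{t,j})\,\mu_r(dx)$. As $R_t$ is $\mathcal G_{t-j_{r+1}}$-measurable, it follows that

$$(\mathbb E_{t-j_r}-\mathbb E_{t-j_{r+1}})f(X_t)=\int(1-\mathbb E_{t-j_{r+1}})\Big[\zeta_{t,r}(f_{x,1})+\sum_{j\in J_r}\lambda_{t,j}(f_{x,1})\Big]\mu_r(dx). \tag{5}$$

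The measure $\mu_r$ does not depend on $t$. By Minkowski's inequality, we may therefore bound $\mathcal M$ for each fixed center $x$. Let

$$\omega(x,u):=\sup_{f\in\mathcal F}\sup_{\|y\|\le1}|f_{x,u}(y)|\le1 .$$

**Step 3: the terms $\zeta_{t,r}$.** Lemma 7 with $\tau=\tau_r$ and $\rho=\rho_r$ provides variables $U_t,K_t,V_t$. For $q\ge0$, restrict $\zeta_{t,r}$ to the event $\{2^q\rho_r\le U_t<2^{q+1}\rho_r\}$. Lemma 6 applies to this piece with

$$m=j_r,\quad D=|J_r|,\quad u=2^{q+1}\rho_r,\quad \kappa=C\rho_r,\quad v=C2^{-q}\tau_r .$$

Summing over $q$, the contribution of $\zeta_{t,r}$ at the center $x$ is at most

$$C\,|J_r|^{1/2}\rho_r^{1-\gamma}\sum_{q\ge0}\min\big\{2^{-q}\tau_r,\ \rho_r\,\omega(x,2^{q+1}\rho_r)\big\}^\gamma\le C\,|J_r|^{1/2}\rho_r^{1-\gamma}\tau_r^\gamma. \tag{6}$$

**Step 4: the terms $\lambda_{t,j}$.** For fixed $j$ these are i.i.d. in $t$, and the conditional expectation in (5) is their mean. They vanish unless $\|Z_{t-j}\|>1$, because $\rho_r\ge\|A_j\|$.

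For $q\ge0$, restrict $\lambda_{t,j}$ to the event $\{2^q<\|Z_{t-j}\|\le2^{q+1}\}$, whose probability we call $\beta_q$. Apply Lemma 6 with $m=j$, $D=1$, $u=2^{q+1}\|A_j\|$ and $\kappa=v=u\sqrt{\beta_q}$. The contribution of this piece is at most

$$C\,\|A_j\|\,2^q\sqrt{\beta_q}\ \omega(x,2^{q+1}\|A_j\|)^\gamma. \tag{7}$$

We claim that the pieces with $q\ge q_0$ together contribute at most

$$\|A_j\|\,\delta(q_0),\qquad\text{where }\delta(q_0)<\infty\text{ and }\delta(q_0)\to0\text{ as }q_0\to\infty. \tag{8}$$

If $\Lambda(Z_0)<\infty$, this follows from (7) and $\sum_q2^q\sqrt{\beta_q}\le2\Lambda(Z_0)$. If (R) holds, apply Doob's inequality and symmetrization to the independent sum. Then use Kahane's inequality and (R) conditionally on the innovations. This gives (8) with $\delta(q_0)=C\|Z_0\mathbf 1\{\|Z_0\|>2^{q_0}\}\|_2$.

By (5), (6) and (8) with $q_0=0$,

$$\mathcal M(\mathcal F)\le C\sum_r|J_r|^{1/2}\rho_r^{1-\gamma}\tau_r^\gamma+\delta(0)\sum_j\|A_j\|<\infty .$$

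This is (i).

**Step 5: reduction to finite classes.** By Assumption 2, there are maps $\pi_i:\mathcal F\to\mathcal F$ with finite range such that $|f-\pi_if|\le1/i$ on the ball of radius $i$ about the origin. The classes

$$\mathcal F^{(i)}:=\{(f-\pi_if)/2:f\in\mathcal F\}$$

satisfy Assumption 2 with constant $2C_{\mathcal F}$, and they satisfy (R) if $\mathcal F$ does. Hence (6)–(8) hold for them, with $C$ and $\delta$ independent of $i$.

Their moduli $\omega(x,u)$ tend to zero as $i\to\infty$, for every $x$ and $u$. Apply dominated convergence to (6) and to the terms $q<q_0$ of (7), integrated over $x$ and summed over all indices. We obtain

$$\limsup_{i\to\infty}\mathcal M(\mathcal F^{(i)})\le\delta(q_0)\sum_j\|A_j\|.$$

Letting $q_0\to\infty$ shows that $\mathcal M(\mathcal F^{(i)})\to0$.

By (W1), $n^{-1}\sum_t(a_{t,m}^{(n)})^2$ is bounded. The processes in (ii) and (iii) are therefore approximated in $L^2$, uniformly in $n$, by the same processes with $\pi_if$ in place of $f$. These converge by Step 1. The approximation principle gives a tight limit, and Step 1 identifies its finite-dimensional distributions. ∎

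## B Technical lemmas

For martingale differences $d_t$ in $\mathbb R^N$, with $|\cdot|_q$ denoting the $\ell^q$-norm,

$$\mathbb E\max_s\Big|\sum_{t\le s}d_t\Big|_\infty^2\le C(1+\log N)\sum_t\mathbb E|d_t|_\infty^2. \tag{9}$$

This follows from Doob's inequality and the bound $\mathbb E|\sum_td_t|_q^2\le(q-1)\sum_t\mathbb E|d_t|_q^2$ for $q\ge2$ (Pinelis, 1994), taken at $q=2+\log N$.

**Lemma 6.** *Let $\mathcal F$ satisfy Assumption 2 with $0<p<2$. Fix $x\in\mathbb R^k$, $u>0$ and integers $m\ge0$, $D\ge1$. Let $\zeta_t$ be $\mathcal G_{t-m}$-measurable, finitely supported signed measures on $\{\|y\|\le u\}$. Suppose that $\zeta_t$ has total variation at most $K_t$, and that $|\zeta_t(h)|\le V_t\operatorname{Lip}(h)$ whenever $h(0)=0$. If $u\|K_t\|_2\le\kappa$ and $\|V_t\|_2\le v$ for all $t$, then $\xi_t(f):=(1-\mathbb E_{t-m-D})\zeta_t(f_{x,1})$ satisfies*

$$\mathcal M(\xi)\le C\sqrt D\,\kappa^{1-\gamma}\min\{v,\kappa\,\omega(x,u)\}^\gamma,$$

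*where $C$ depends only on $p$ and $C_{\mathcal F}$.*

*Proof.* Put $w:=\min\{v,\kappa\,\omega(x,u)\}\le\kappa$. For $\ell\ge0$, choose a map $\pi_\ell$ of $\mathcal F_{x,1}$ into itself with at most $\exp(C_{\mathcal F}2^{\ell p})$ values and $|h-\pi_\ell h|\le2^{-\ell}u$ on the ball. Let $\pi_{-1}h:=0$. Then $h$ is the uniformly convergent sum of the links $g=\pi_\ell h-\pi_{\ell-1}h$.

At level $\ell$ there are at most $\exp(2C_{\mathcal F}2^{\ell p})$ links. They vanish at the origin, are 2-Lipschitz, and are bounded on the ball by $3u\min\{2^{-\ell},\omega(x,u)\}$. Hence

$$\big\|\max_g|\zeta_t(g)|\big\|_2\le3\min\{2^{-\ell}\kappa,w\}.$$

Along each residue class of $t$ modulo $D$, the variables $(1-\mathbb E_{t-m-D})\zeta_t(g)$ are martingale differences. Apply (9) to each class, and sum over the classes with the Cauchy–Schwarz inequality. This gives

$$\mathcal M(\xi)\le C\sqrt D\sum_{\ell\ge0}2^{\ell(1-\gamma)}\min\{2^{-\ell}\kappa,w\}\le C\sqrt D\,\kappa^{1-\gamma}w^\gamma .$$

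For the last step, split the sum at $2^\ell=\kappa/w$ and use $0<\gamma<1$. ∎

The next lemma bounds second moments of products, although only second moments of the factors are assumed. This is possible because, once the large summands are subtracted, none of them is multiplied by itself.

**Lemma 7.** *Let $y_j$, $j\in J$, be finitely many independent centered vectors with $\sum_j\mathbb E\|y_j\|^2\le\tau^2$. Let $R$ be independent of them, with $\|R\|_2\le\rho$ and $0<\tau\le\rho$. Call $j$ large if $\|y_j\|>\rho$, and set*

$$\zeta(h):=h\Big(R+\sum_jy_j\Big)-h(R)-\sum_{j\text{ large}}h(y_j).$$

*There are functions $U\ge\rho$, $K$ and $V$ of $(R,(y_j))$ such that $\zeta$ is supported in $\{\|y\|\le U\}$, has total variation at most $K$, and satisfies $|\zeta(h)|\le V\operatorname{Lip}(h)$ whenever $h(0)=0$. Moreover, for a universal constant $C$,*

$$\|KU\|_2\le C\rho,\qquad\|VU\|_2\le C\tau\rho .$$

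*Proof.* Let $\nu$ be the number of large indices and $t_j:=\|y_j\|\mathbf 1\{j\text{ large}\}$. Define

$$S:=\Big\|\sum_{j\text{ not large}}y_j\Big\|,\qquad T:=\sum_jt_j,\qquad T':=T-\max_jt_j,\qquad Q:=\sum_{i\ne j}t_it_j .$$

We take

$$U:=\rho+\|R\|+S+T,\qquad K:=2+\nu,\qquad V:=S+2\min\{T,\|R\|\}+2T' .$$

The claims on the support and the total variation are immediate.

Let $h$ be 1-Lipschitz with $h(0)=0$. Comparing $h(R+\sum_jy_j)$ with $h(R)$ gives $|\zeta(h)|\le S+2T$. If $\nu\ge1$, comparing it instead with $h$ at the largest $y_j$ gives $|\zeta(h)|\le S+2\|R\|+2T'$. Together these bounds give $|\zeta(h)|\le V$.

Next, $TT'\le Q$, $\rho\nu\le T$ and $\rho\nu T\le\rho T+Q$. Multiplying out, we obtain

$$VU\le7W,\qquad KU\le2U+2W/\rho,\qquad W:=(S+T)(\rho+\|R\|)+S^2+ST+Q .$$

It remains to show that $\|U\|_2\le C\rho$ and $\|W\|_2\le C\tau\rho$.

We have $\sum_j\mathbb Et_j^2\le\tau^2$ and $\sum_j\mathbb Et_j\le\tau^2/\rho\le\tau$. Expanding the squares gives $\mathbb ET^2\le2\tau^2$ and $\mathbb EQ^2\le7\tau^4$.

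Since $y_j$ is centered, its truncation $y_j\mathbf 1\{j\text{ not large}\}$ has a mean of norm at most $\mathbb Et_j$. The sum of the truncations over any subset of $J$ therefore has second moment at most $2\tau^2$. The truncations are bounded by $\rho$, so centering and expanding the fourth power gives $\mathbb ES^4\le C\tau^2\rho^2$.

Finally, on $\{t_it_j\ne0\}$ the indices $i$ and $j$ do not contribute to $S$. By independence, $\mathbb E[t_it_jS^2]\le2\tau^2\,\mathbb E[t_it_j]$, also for $i=j$. Thus $\mathbb E[S^2T^2]\le4\tau^4$. These bounds and the independence of $R$ finish the proof. ∎

**Lemma 8.** *Let $\mathcal H$ consist of 1-Lipschitz functions on $\mathbb R^k$ that vanish at the origin. If $\log N(\varepsilon,\mathcal H)=O(\varepsilon^{-p})$ with $0<p<2$, then $\log N(\varepsilon,\operatorname{conv}\mathcal H)=O(\varepsilon^{-p'})$ for every $p'>2-(2-p)/(k+1)$.*

*Proof.* Fix a small $\varepsilon$ and put $\delta:=\varepsilon^{1/(k+1)}$. Let $E$ be an $\varepsilon$-net of the unit ball with at most $(3/\varepsilon)^k$ points. By the Lipschitz property, it suffices to approximate on $E$ to within $C\varepsilon$.

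Let $\chi$ map the unit ball to at most $(3/\delta)^k$ of its points, moving no point by more than $\delta$. Write $g=g\circ\chi+Qg$, where $Qg:=g-g\circ\chi$. The functions $g\circ\chi$, $g\in\operatorname{conv}\mathcal H$, are bounded by one. They have an $\varepsilon$-net of log-cardinality at most $C\delta^{-k}\log(1/\varepsilon)$.

Let $\eta_i:=2^{-i}\delta$, and let $I$ be the first index with $\eta_I\le\varepsilon$. For $1\le i\le I$, let $\pi_i$ map $\mathcal H$ onto an $\eta_i$-net within $\mathcal H$ of log-cardinality at most $C\eta_i^{-p}$, and put $\pi_0:=0$. The sets

$$\mathcal U_i:=\{Q(\pi_ih-\pi_{i-1}h):h\in\mathcal H\}$$

satisfy $\log|\mathcal U_i|\le C\eta_i^{-p}$, and their elements are bounded by $6\eta_i$. For $i=1$ the latter follows from $|Q\pi_1h|\le\delta$. Each $Qg$ with $g\in\operatorname{conv}\mathcal H$ lies within $2\varepsilon$ of $\sum_{i=1}^I\operatorname{conv}\mathcal U_i$.

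Given a convex combination of elements of $\mathcal U_i$, sample

$$n_i:=\big\lceil C(I\eta_i/\varepsilon)^2\log(1/\varepsilon)\big\rceil$$

of them independently according to its weights. By Hoeffding's inequality and a union bound over $E$, with positive probability their average is within $\varepsilon/I$ of the combination on $E$. The logarithm of the number of possible sums of such averages is at most

$$\sum_{i=1}^In_i\log|\mathcal U_i|\le C\delta^{2-p}\varepsilon^{-2}\log^3(1/\varepsilon).$$

Adding the two entropy bounds and inserting $\delta$ proves the claim. ∎

## C Proofs for Sections 2–4

**Proof of Proposition 2.** Let $Z_t$ be uniform on $\{-1,1\}^5$ and $q_i:=16^i$. Divide the lags into consecutive blocks $J_i$, $i\ge1$, whose lengths $N_i$ are powers of 4 with $N_i\ge q_i^2$ and $N_{i+1}\ge N_i^2$. We enlarge the $N_i$ successively below. On $J_i$, let $A_j$ be $2^{-i}/N_i$ times the identity. Then (2) holds.

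Put $r_i:=2^{-i}N_i^{-1/2}$. The coefficients of earlier blocks are integer multiples of $r_i$, and $r_{i+1}\le r_i/(2q_i)$. Therefore

$$X_t/r_i\equiv U_t+V_t\pmod{\mathbb Z^5},\qquad U_t:=N_i^{-1/2}\sum_{j\in J_i}Z_{t-j},\qquad\|V_t\|_2\le\sqrt5/q_i .$$

Let $\operatorname{dist}$ be the distance on $\mathbb R^5/\mathbb Z^5$, and $m_i:=\lceil cq_i^5\rceil$ for a small constant $c>0$. Let $\mathcal F_i$ consist of the functions $r_i\operatorname{dist}(x/r_i,S)$, where $S$ is a nonempty set of at most $m_i$ points of the grid $q_i^{-1}\mathbb Z^5/\mathbb Z^5$. They are 1-Lipschitz and bounded by $2r_i$, and their number does not depend on $N_i$. We take $N_i$ so large that $1+\sum_{i'\le i}|\mathcal F_{i'}|\le1/(2r_i)$. Then $\mathcal F:=\bigcup_i\mathcal F_i$ has the asserted covering numbers.

A standard Gaussian vector has a bounded density modulo $\mathbb Z^5$. For small $c$ and large $i$, it is thus at distance at least $40/q_i$ from any given admissible $S$ with probability at least $1/2$. There are finitely many such $S$. By the central limit theorem, we can take $N_i$ so large that $\mathbb E\operatorname{dist}(U_0,S)\ge19/q_i$ for all of them. Hence $\mathbb Ef(X_0)\ge16r_i/q_i$ for all $f\in\mathcal F_i$.

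Now let $b:=N_i/q_i^2$ and $n:=m_ib$. Let $\hat S$ consist of grid points nearest to $U_b,U_{2b},\dots,U_n$, and let $\hat f\in\mathcal F_i$ be the corresponding function. For $|t-s|\le b$ we have $\|U_t-U_s\|_2\le\sqrt{10}/q_i$. Adding the rounding error and $V_t$ gives $\mathbb E\hat f(X_t)\le7r_i/q_i$ for $1\le t\le n$.

By Markov's inequality, $n^{-1}\sum_t\hat f(X_t)\le14r_i/q_i$ with probability at least $1/2$. On this event, the normalized supremum is at least $2\sqrt n\,r_i/q_i\ge2^{i+1}\sqrt c$, which is unbounded in $i$. ∎

**Proof of Lemma 3.** Let $\mathcal K_0$ be the set of linear forms of norm at most one on $\mathbb R^{dK_L}$, and

$$\mathcal K_\ell:=\operatorname{conv}\{\sigma\circ g:\sigma\in\mathcal S,\ g\in\mathcal K_{\ell-1}\}.$$

The family $\mathcal S$ contains the identity and is stable under $\sigma\mapsto-\sigma$ and $\sigma\mapsto\sigma_{b,u}$. The classes $\mathcal K_\ell$ are thus increasing, convex and symmetric, and they consist of 1-Lipschitz functions vanishing at the origin. The identity $(\sigma\circ g)_{x,u}=\sigma_{g(x),u}\circ g_{x,u}$ shows by induction that

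$$(\mathcal K_\ell)_{x,u}\subset\mathcal K_\ell\qquad\text{for all }x\text{ and }u. \tag{10}$$

Put $\beta:=B+B^2$. We claim that each neuron of layer $\ell$ that feeds into $g_\theta$ lies in $\beta^\ell\mathcal K_\ell$, up to an additive constant. This is clear for $\ell=0$. If it holds for $\ell-1$, then the pre-activation has the form $c+ug$ with $u=B\beta^{\ell-1}$ and $g\in\mathcal K_{\ell-1}$. Hence $\sigma(c+ug)-\sigma(c)\in Bu\,\mathcal K_\ell$. The residual term lies in $u\,\mathcal K_{\ell-1}$ up to a constant, and $Bu+u=\beta^\ell$. This proves the claim. By (10), it remains to check both conditions for $\mathcal K_L$ at $x=0$ and $u=1$.

*Entropy.* The class $\mathcal K_0$ has entropy $O(1/\varepsilon)$, and so does $\mathcal S$ on $[-1,1]$. If $\mathcal K_{\ell-1}$ has entropy $O(\varepsilon^{-p})$ with $1\le p<2$, then so does the class of compositions $\sigma\circ g$. Lemma 8 now gives an exponent below 2 for $\mathcal K_\ell$.

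*Condition* (R). Let $\mathcal S=\mathcal S_{\rm BV}$. Fix numbers $c_i$ and points $y_i$, ordered so that $r_i:=\|y_i\|>0$ is nondecreasing. With independent standard normal variables $\xi_i$, put

$$V^2:=\sum_ic_i^2r_i^2,\qquad \Phi_\ell:=\mathbb E\sup_{g\in\mathcal K_\ell}\Big|\sum_i\xi_ic_ig(y_i)\Big| .$$

Then $\Phi_0\le V$.

Let $\phi_b(v):=(v-b)_+-(-b)_+$. On a bounded interval, every $\sigma\in\mathcal S_{\rm BV}$ is an integral of the $\phi_b$ against a signed measure of total variation at most one. In $\Phi_\ell$ it therefore suffices to take the supremum over the functions $\phi_b\circ g$ with $b\in\mathbb R$ and $g\in\mathcal K_{\ell-1}$.

Write $[b]_r$ for $b$ clipped to $[-r,r]$. For $|v|\le r$ we have $\phi_b(v)=\phi_{[b]_r}(v)$. Since $|g(y_i)|\le r_i$,

$$|\phi_b(g(y_i))-\phi_{b'}(\tilde g(y_i))|\le|g(y_i)-\tilde g(y_i)|+|[b]_{r_i}-[b']_{r_i}| .$$

The family contains zero, so the absolute value in $\Phi_\ell$ costs at most a factor 2. The Sudakov–Fernique inequality then yields

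$$\Phi_\ell\le2\sqrt2\Big(\Phi_{\ell-1}+\mathbb E\sup_b\Big|\sum_i\xi_ic_i[b]_{r_i}\Big|\Big).$$

The ratios $[b]_{r_i}/r_i$ have constant sign, and their absolute values are nonincreasing and at most one. By Abel summation, the last supremum is at most $\max_s|\sum_{i\le s}\xi_ic_ir_i|$. Its mean is at most $2V$ by Doob's inequality. Hence $\Phi_L\le C_LV$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages, so (R) follows. ∎

**Proof of Theorem 4.** The windows $\bar X_t$ form a linear process in the innovations $Z_{t+K_L-1}$. Its $j$-th coefficient has norm at most $\sqrt{K_L}\,\alpha_{(j-K_L+1)_+}$, so it satisfies (2).

Zero padding changes at most $K_L-1$ summands of $n\,\mathrm{GAP}_n(\theta)$. Each changes by at most $\beta^L\|\bar X_n\|$, uniformly in $\theta$, which is negligible after division by $\sqrt n$. Lemma 3 and Theorem 1 now give (a) and the sufficiency in (b).

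For the necessity, suppose that the tight Gaussian limit $\mathbb G$ exists. Fix a coordinate $x_t=\sum_jv_j^\top Z_{t-j}$ of the input and a lag $j_*$. For $q\ge0$, let

$$f_q(x):=\min\{(|x|-2^q)_+,\,2^q\}.$$

Every finite sum $\sum_q\pm f_q$ is 1-Lipschitz. Its value at $x_t$ is computed by an admissible network, with this sum as the first activation and the identity in later layers. By (3), the limit variance belonging to $f_q$ is $s_q^2$, where $s_q:=\|\sum_jP_0f_q(x_j)\|_2$. Maximizing over the signs and using Fernique's theorem gives

$$\sqrt{2/\pi}\,\sum_qs_q\le\mathbb E\sup_\theta|\mathbb G(\theta)|<\infty .$$

Let $Y_j:=x_j-v_j^\top Z_0$. Conditioning on $Z_0$ shows that $s_q\ge\|\Psi_q(Z_0)\|_2$, where

$$\Psi_q(z):=\sum_j\big[\mathbb Ef_q(Y_j+v_j^\top z)-\mathbb Ef_q(x_j)\big].$$

Replacing $\mathbb Ef_q(x_j)$ by $\mathbb Ef_q(Y_j)$ changes this sum by at most $\sum_j\|v_j\|$.

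Suppose that $\|z\|\le4^q$ and $|v_{j_*}^\top z|\ge2^{q+2}$. We have

$$f_q(y+y')-f_q(y)\ge-|y'|\mathbf 1\{|y|>2^q\},\qquad \mathbb P(|Y_j|>2^q)\le C4^{-q}.$$

The terms with $j\ne j_*$ therefore sum to at least $-C$. The term $j_*$ is at least $2^q\,\mathbb P(|Y_{j_*}|\le2^{q+1})-C$. Thus $\Psi_q(z)\ge2^{q-1}$ for large $q$. Since $\mathbb P(\|Z_0\|>4^q)\le16^{-q}$, we conclude that

$$2^{q-1}\sqrt{\mathbb P\big(|v_{j_*}^\top Z_0|\ge2^{q+2}\big)}\le s_q+2^{-q}.$$

The right side is summable, so $\Lambda(v_{j_*}^\top Z_0)<\infty$. This holds for every row of every $A_j$. Finitely many of these rows span the innovation space, and hence $\Lambda(Z_0)<\infty$. ∎

**Proof of Corollary 5.** Padding is negligible as before. For $w(u)=\nu([u,1])$ and any numbers $z_t$,

$$\sum_{t=1}^nw(t/n)z_t=\int\sum_{1\le t\le nu}z_t\ \nu(du).$$

The normalized process indexed by $\mathcal W\times\Theta$ is thus a bounded linear image of the process in Theorem 1(iii). Theorem 1(i) gives the bound on $\mathbb ET_n^2$. The continuous mapping theorem gives a tight Gaussian limit with covariance $\Sigma(\theta,\theta')\int_0^1w\tilde w\,du$ between $(w,\theta)$ and $(\tilde w,\theta')$.

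Convergence to a tight Gaussian limit implies asymptotic equicontinuity in its standard deviation semimetric (van der Vaart and Wellner, 1996, Example 1.5.10). Let $\bar A_j$ be the coefficients of $(\bar X_t)$. By (3) and the argument for (4), the distance between $(w,\theta)$ and $(w_*,\theta_*)$ in this semimetric is at most

$$C\|w-w_*\|_{L^2[0,1]}+C\sum_j\min\big\{\|\bar A_j\|,\ \|g_\theta-g_{\theta_*}\|_{L^2(P)}\big\}.$$

At $(\hat w_n,\hat\theta_n)$ this tends to zero in probability. Hence $T_n$ differs by $o_{\mathbb P}(1)$ from the normalized process at $(w_*,\theta_*)$, which has the stated normal limit. ∎
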